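# A SHORT PROOF OF THE EXISTENCE OF BOUNDED LAGRANGE MULTIPLIERS FOR AN ELLIPTIC CONTROL PROBLEM WITH MIXED CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A semilinear elliptic control problem with the constraints $0\le u\le e$ and $u\le c+\gamma y$ is studied for bounded nonnegative coefficients. Rösch and Tröltzsch proved that a local solution has Lagrange multipliers in $L^\infty(\Omega)$ if the zero control satisfies the linearized upper bounds with a uniform margin. A short proof of this theorem is given. The multiplier of the mixed constraint is confined to $0\le\mu\le M$, the minimax theorem supplies a saddle point, and one estimate shows that the artificial bound is inactive for large $M$. The proof gives an explicit bound for the multiplier and needs no margin for $e$. The argument also covers a Lavrentiev regularized state constraint.

**Key words.** Optimal control, semilinear elliptic equation, mixed control-state constraint, bounded Lagrange multiplier, saddle point, Lavrentiev regularization.

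**AMS subject classifications.** 49K20, 49N15, 90C46

## 1. Introduction

The subject of this note is the problem

$$\min J(y,u):=\int_\Omega\psi(x,y,u)\,dx+\int_\Gamma\varphi(x,y)\,ds, \tag{1.1}$$

in which the state $y$ and the control $u$ are coupled by

$$Ay+d(x,y)=\beta u\ \text{ in }\Omega,\qquad \partial_\nu y+b(x,y)=0\ \text{ on }\Gamma, \tag{1.2}$$

and have to obey

$$0\le u\le e,\qquad u\le c+\gamma y\qquad\text{a.e. in }\Omega. \tag{1.3}$$

The hypotheses on the data close this section.

For constraints posed in $L^\infty(\Omega)$, general theory provides multipliers only in $L^\infty(\Omega)^*$. Second-order conditions and numerical analysis become much easier if the multipliers are functions. Rösch and Tröltzsch [12, Theorem 6.4] showed that they can be chosen in $L^\infty(\Omega)$, provided that $u=0$ satisfies the linearized upper bounds in (1.3) with a uniform margin. Our purpose is a simpler proof of this theorem, which appears below as Theorem 4.2.

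The earlier proofs known to us follow one of two routes. The first is duality. It was used for parabolic problems by Bergounioux and Tröltzsch [3], [4], for linear-quadratic problems in [15], and for (1.1)–(1.3) in [12]. The proof in [12] linearizes by the theory of Zowe and Kurcyusz [18] and excludes a duality gap by separation. It then derives a scale of $L^p$ estimates by operator interpolation, modifies a dual maximizing sequence, takes a weak limit in $L^{1+\delta}(\Omega)$, and modifies that limit repeatedly until it is bounded.

The second route starts with multipliers in $L^\infty(\Omega)^*$ and improves them, as in Arada and Raymond [2]. In [13], Rösch and Tröltzsch remove the singular parts by the Yosida–Hewitt theorem, under a separation condition on the active sets, and then bootstrap from $L^1(\Omega)$; see also [6]. This route reaches more general constraints and Lipschitz regularity, which we do not pursue. The more recent papers [9], [11] treat mixed constraints without separate control bounds and under an additional sign condition, so they do not cover (1.3).

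We work instead with a multiplier that is bounded from the outset. We impose $0\le\mu\le M$ and take a saddle point of the linearized Lagrange function. The saddle point inequalities give an $L^1$ bound independent of $M$, and they lead to

$$\|\mu\|_\infty\le C+C\,\|\mu\|_\infty^{1-1/N}$$

with $C$ independent of $M$. Thus $\mu<M$ if $M$ is large, and then $\mu$ is a true multiplier. The argument uses no finitely additive measures, approximating sequences, operator interpolation or bootstrapping. Apart from basic calculus and Hilbert space theory, we quote only the minimax theorem for bounded convex sets and the standard existence and $L^\infty$ theory for elliptic equations.

Several ingredients are borrowed. Linearizing first is the strategy of [3], [4], [12]. The reduction in Section 3 and the $L^1$ bound are as in [12], and our pointwise estimate (4.3) has a counterpart in the proof of [12, Theorem 6.3]. In finite dimensions, obtaining multipliers from a minimax theorem is classical; see Slater [14]. Truncating the multiplier is the dual form of the exact $L^1$ penalty, cf. Zangwill [17] and, for the link between exactness and regular multipliers, Dolgopolik [7]. Absorbing a lower power of a supremum norm is a familiar device of elliptic regularity theory. Our contribution is to combine these ideas so that existence and boundedness come from a single saddle point.

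**Assumptions.** We work in the setting of [12]. The set $\Omega\subset\mathbb R^N$, $N\ge2$, is a bounded Lipschitz domain with boundary $\Gamma$, and

$$Ay=-\sum_{i,j=1}^N\partial_i(a_{ij}\partial_jy)+c_0y .$$

Here the matrix $(a_{ij})$ is Lipschitz continuous, symmetric and uniformly positive definite, $0\le c_0\in L^\infty(\Omega)$, and $c_0\not\equiv0$. Equations are understood weakly, with $\partial_\nu$ the conormal derivative. The functions $\beta,\gamma,c,e\in L^\infty(\Omega)$ are nonnegative.

The functions $\psi,\varphi,d,b$ are measurable in $x$ and differentiable in the remaining variables. They and their first derivatives in these variables are essentially bounded at $(y,u)=(0,0)$ and Lipschitz continuous on bounded sets of $(y,u)$, uniformly in $x$. Moreover, $d_y\ge0$ and $b_y\ge0$.

We write $(\cdot,\cdot)$ for the inner product of $L^2(\Omega)$, $\|\cdot\|_q$ for the norm of $L^q(\Omega)$, and $z^\pm=\max(\pm z,0)$. Pointwise statements hold almost everywhere. Local optimality refers to the norm of $L^\infty(\Omega)$.

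## 2. Linearization and truncated saddle points

After elimination of the state, our problem will have the form

$$\min f(u),\qquad g(u)\le0,\qquad u\in U:=\{u\in L^\infty(\Omega):0\le u\le e\}. \tag{2.1}$$

Let $\bar u$ be a local solution at which $f:L^\infty(\Omega)\to\mathbb R$ and $g:L^\infty(\Omega)\to L^\infty(\Omega)$ are Fréchet differentiable. Suppose that $f'(\bar u)h=(a,h)$ with $a\in L^\infty(\Omega)$, and that $g'(\bar u)$ is the restriction of a bounded linear operator $B$ on $L^2(\Omega)$. The linearized constraint function is

$$r(u):=g(\bar u)+B(u-\bar u).$$

Throughout this section we assume the linearized Slater condition

$$r(u_0)\le-\varepsilon\quad\text{for some }u_0\in U\text{ and some }\varepsilon>0. \tag{2.2}$$

**LEMMA 2.1.** *If $w\in U$ and $r(w)\le0$, then $(a,\bar u)\le(a,w)$.*

*Proof.* Fix $\theta\in(0,1)$ and put $v=(1-\theta)w+\theta u_0$, so that $r(v)\le-\theta\varepsilon$. For $t\in(0,1)$, the function $u_t=\bar u+t(v-\bar u)$ lies in $U$, and

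$$g(u_t)=(1-t)g(\bar u)+t\,r(v)+o(t)\le-t\theta\varepsilon+o(t),$$

with the remainder measured in $L^\infty(\Omega)$. Hence $u_t$ is feasible for small $t$, and local optimality gives $(a,v-\bar u)\ge0$. Now let $\theta\downarrow0$. $\square$

For $M>0$, define

$$L(u,\eta):=(a,u)+(\eta,r(u)),\qquad \Lambda_M:=\{\eta\in L^\infty(\Omega):0\le\eta\le M\}.$$

We use the classical minimax theorem [8, Chapter VI, Proposition 2.1] in the following form: *on a product of two nonempty, bounded, closed, convex subsets of a Hilbert space, a continuous function that is convex in the first variable and concave in the second has a saddle point.*

The sets $U$ and $\Lambda_M$ are such subsets of $L^2(\Omega)$, and $L$ is continuous and affine in each variable. So there is a pair $(w,\mu)\in U\times\Lambda_M$ with

$$L(w,\eta)\le L(w,\mu)\le L(u,\mu)\qquad\forall\,u\in U,\ \eta\in\Lambda_M. \tag{2.3}$$

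Put $\sigma:=a+B^*\mu$. Up to additive constants, $L(u,\mu)$ equals $(\sigma,u)$ and $L(w,\eta)$ equals $(r(w),\eta)$. These integrals are optimized over $U$ and $\Lambda_M$ pointwise, so (2.3) says that

$$w=0\ \text{ where }\sigma>0,\qquad w=e\ \text{ where }\sigma<0, \tag{2.4}$$

$$\mu=0\ \text{ where }r(w)<0,\qquad \mu=M\ \text{ where }r(w)>0. \tag{2.5}$$

**LEMMA 2.2.** *If $\mu<M$ almost everywhere, then*

$$\mu\,g(\bar u)=0,\qquad \sigma^+\bar u=0,\qquad \sigma^-(\bar u-e)=0. \tag{2.6}$$

*Proof.* By (2.5), $r(w)\le0$. We use in turn $r(\bar u)=g(\bar u)\le0$, Lemma 2.1 and (2.3) to obtain

$$L(\bar u,\mu)\le(a,\bar u)\le(a,w)=L(w,0)\le L(u,\mu)\qquad\forall\,u\in U.$$

The choice $u=\bar u$ gives $(\mu,g(\bar u))=0$. The integrand is nonpositive, so it vanishes. The same chain shows that $\bar u$ minimizes $L(\cdot,\mu)$ on $U$. Therefore (2.4) holds with $\bar u$ in place of $w$, which gives the other two identities. $\square$

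*Remark.* A saddle point exists for every $M$ and every $B$, even when no bounded multiplier exists. The regularity question is whether $\mu<M$ can be achieved. Lemma 4.1 settles it for (1.3).

## 3. Reduction of the control problem

We need the following standard facts on elliptic equations; see [16, Theorems 4.7 and 4.8] and [1], [5].

For every $u\in L^\infty(\Omega)$, equation (1.2) has a unique solution $y=G(u)\in H^1(\Omega)\cap C(\bar\Omega)$. Fix $\bar u\in L^\infty(\Omega)$, put $\bar y=G(\bar u)$, and let a bar over a derivative denote its evaluation at $(x,\bar y(x),\bar u(x))$. The bilinear form of the problem

$$Az+\bar d_yz=h\ \text{ in }\Omega,\qquad\partial_\nu z+\bar b_yz=k\ \text{ on }\Gamma \tag{3.1}$$

is symmetric and coercive on $H^1(\Omega)$. Thus (3.1) has a bounded solution operator $R:L^2(\Omega)\times L^2(\Gamma)\to H^1(\Omega)$. If $h\in L^N(\Omega)$ and $k\in L^\infty(\Gamma)$, then $R(h,k)\in C(\bar\Omega)$, and Stampacchia's estimate holds:

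$$\|R(h,k)\|_\infty\le c_R\big(\|h\|_N+\|k\|_{L^\infty(\Gamma)}\big). \tag{3.2}$$

Set $Th:=R(h,0)$. By symmetry of the form, $T$ is self-adjoint on $L^2(\Omega)$. If $h\ge0$, testing the equation for $z=Th$ with $z^-$ gives $z^-=0$, so $Th\ge0$.

For completeness, we include the usual computation of the derivatives of $G$ and of $f(u):=J(G(u),u)$.

**LEMMA 3.1.** *The mappings $G:L^\infty(\Omega)\to C(\bar\Omega)$ and $f:L^\infty(\Omega)\to\mathbb R$ are Fréchet differentiable at $\bar u$, with $G'(\bar u)h=T(\beta h)$ and $f'(\bar u)h=(a,h)$. Here*

$$a:=\bar\psi_u+\beta\hat p\in L^\infty(\Omega),\qquad \hat p:=R(\bar\psi_y,\bar\varphi_y). \tag{3.3}$$

*Proof.* By our assumptions, the superposition operators generated by $\psi,\varphi,d,b$ are continuously differentiable in the supremum norm. In view of (3.2), the mapping

$$F(y,u):=y-R\big(\beta u-d(\cdot,y)+\bar d_yy,\ -b(\cdot,y)+\bar b_yy\big)$$

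is therefore of class $C^1$ from $C(\bar\Omega)\times L^\infty(\Omega)$ to $C(\bar\Omega)$. It vanishes exactly when $y=G(u)$. At $(\bar y,\bar u)$ we have $F_y=I$ and $F_uh=-T(\beta h)$, so the implicit function theorem yields the assertion on $G$.

With $z=T(\beta h)$, the chain rule gives

$$f'(\bar u)h=(\bar\psi_u,h)+(\bar\psi_y,z)+\int_\Gamma\bar\varphi_yz\,ds.$$

Testing the equation for $\hat p$ with $z$ and the equation for $z$ with $\hat p$ shows that the last two terms add up to $(\beta h,\hat p)$. $\square$

Define $Su:=\gamma T(\beta u)$. Its adjoint on $L^2(\Omega)$ is $S^*\eta=\beta T(\gamma\eta)$. Both operators preserve nonnegativity, and (3.2) gives

$$\|S^*\eta\|_\infty\le c_S\|\eta\|_N,\qquad c_S:=c_R\|\beta\|_\infty\|\gamma\|_\infty. \tag{3.4}$$

Problem (1.1)–(1.3) is now (2.1) with $g(u)=u-c-\gamma G(u)$. The objects of Section 2 become

$$B=I-S,\qquad r(u)=u-Su-\bar c,\qquad\sigma=a+\mu-S^*\mu,$$

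where $\bar c:=c+\gamma\bar y-S\bar u$. Our regularity condition is that, for some $\varepsilon>0$,

$$\bar c=c+\gamma\bar y-\gamma\,G'(\bar u)\bar u\ \ge\ \varepsilon\qquad\text{a.e. in }\Omega. \tag{3.5}$$

This is (2.2) with $u_0=0$. The hypothesis of [12, Theorem 6.4] consists of (3.5) and the further inequality $e\ge\varepsilon$, which we shall not need.

## 4. Existence of bounded multipliers

Let $\bar u$ be a local solution of (1.1)–(1.3). The next lemma is the central step.

**LEMMA 4.1.** *Assume (3.5). For every $M>0$, every saddle point $(w,\mu)$ in (2.3) satisfies*

$$\|\mu\|_\infty\le M_0:=N\|a\|_\infty+\frac{c_S^N}{\varepsilon}\,\|ae\|_1. \tag{4.1}$$

*Proof.* (i) *Integral estimate.* By (2.3), $L(w,0)\le L(0,\mu)$, that is, $(a,w)\le-(\mu,\bar c)$. Hence

$$\varepsilon\|\mu\|_1\le(\mu,\bar c)\le-(a,w)\le\|ae\|_1. \tag{4.2}$$

(ii) *Pointwise estimate.* Where $\mu>0$, (2.5) gives $w\ge\bar c+Sw\ge\varepsilon>0$. There, (2.4) forces $\sigma=a+\mu-S^*\mu\le0$. Consequently,

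$$0\le\mu\le|a|+S^*\mu\qquad\text{a.e. in }\Omega. \tag{4.3}$$

(iii) *Absorption.* The number $m:=\|\mu\|_\infty$ is finite, since $\mu\in\Lambda_M$. Clearly $\|\mu\|_N^N\le m^{N-1}\|\mu\|_1$. From (4.3), (3.4) and Young's inequality,

$$m\le\|a\|_\infty+m^{1-1/N}\big(c_S^N\|\mu\|_1\big)^{1/N}\le\|a\|_\infty+\Big(1-\frac1N\Big)m+\frac1N\,c_S^N\|\mu\|_1.$$

Thus $m\le N\|a\|_\infty+c_S^N\|\mu\|_1$, and (4.2) completes the proof. $\square$

**THEOREM 4.2.** *Under the assumptions of Section 1, let $\bar u$ be a local solution of (1.1)–(1.3) with state $\bar y$, and let (3.5) hold. Then there are nonnegative functions $\mu_1,\mu_2,\mu_3\in L^\infty(\Omega)$ and an adjoint state $p\in H^1(\Omega)\cap C(\bar\Omega)$ such that*

$$\begin{aligned}Ap+d_y(x,\bar y)\,p&=\psi_y(x,\bar y,\bar u)-\gamma\mu_2&&\text{in }\Omega,\\ \partial_\nu p+b_y(x,\bar y)\,p&=\varphi_y(x,\bar y)&&\text{on }\Gamma,\end{aligned} \tag{4.4}$$

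*and, almost everywhere in $\Omega$,*

$$\psi_u(x,\bar y,\bar u)+\beta p+\mu_3+\mu_2-\mu_1=0, \tag{4.5}$$

$$(\bar u-\gamma\bar y-c)\,\mu_2=0,\qquad \bar u\,\mu_1=0,\qquad(\bar u-e)\,\mu_3=0. \tag{4.6}$$

*They can be chosen with $\|\mu_2\|_\infty\le M_0$.*

*Proof.* Take a saddle point $(w,\mu)$ for $M=M_0+1$, and define

$$\mu_1:=\sigma^+,\qquad\mu_2:=\mu,\qquad\mu_3:=\sigma^-,\qquad p:=\hat p-T(\gamma\mu).$$

The three multipliers are nonnegative, and they are bounded because $a$, $\mu$ and $S^*\mu$ are. The function $p=R(\bar\psi_y-\gamma\mu,\bar\varphi_y)$ lies in $H^1(\Omega)\cap C(\bar\Omega)$ and solves (4.4). By (3.3),

$$\bar\psi_u+\beta p+\mu_2=a-S^*\mu+\mu=\sigma=\mu_1-\mu_3,$$

which is (4.5). Finally, Lemma 4.1 gives $\mu\le M_0<M$. Hence Lemma 2.2 applies, and (2.6) is (4.6). $\square$

## 5. An application to regularized state constraints

Replace (1.3) by

$$u\ge0,\qquad-\lambda u\le c+y\qquad\text{a.e. in }\Omega, \tag{5.1}$$

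where $\lambda>0$ is fixed and $c\in L^\infty(\Omega)$ may have either sign. This is the Lavrentiev regularization [10] of the state constraint $c+y\ge0$. Bounded multipliers for (5.1) were obtained in [12, Section 7] by a density lemma and a second duality argument. They also follow from Lemma 2.2. We take $\gamma\equiv1$ and keep the definitions of $a$, $\hat p$, $S$ and $\bar c$.

**THEOREM 5.1.** *Let $\bar u\in L^\infty(\Omega)$ be a local solution of (1.1), (1.2), (5.1). Then there are nonnegative $\mu_1,\mu_2\in L^\infty(\Omega)$ with $\|\mu_2\|_\infty\le\|a\|_\infty/\lambda$ such that, with the solution $p$ of (4.4),*

$$\psi_u(x,\bar y,\bar u)+\beta p-\lambda\mu_2-\mu_1=0,\qquad(\lambda\bar u+c+\bar y)\,\mu_2=0,\qquad\bar u\,\mu_1=0.$$

*Proof.* Choose a constant $e>\|\bar u\|_\infty$ with $\lambda e\ge\|\bar c\|_\infty+1$. Then $\bar u$ is a local solution of (2.1) for $g(u)=-\lambda u-c-G(u)$. Here $r(u)=-\lambda u-Su-\bar c$, so $r(e)\le-1$, and (2.2) holds with $u_0=e$.

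Take a saddle point $(w,\mu)$ for some $M>\|a\|_\infty/\lambda$. Now $\sigma=a-\lambda\mu-S^*\mu$. Where $\mu>0$, (2.5) gives $\lambda w\le-\bar c-Sw<\lambda e$. There, (2.4) forces $\sigma\ge0$, and hence

$$\lambda\mu\le a-S^*\mu\le\|a\|_\infty.$$

Thus $\mu\le\|a\|_\infty/\lambda<M$ almost everywhere, and Lemma 2.2 applies. Since $\bar u<e$, (2.6) gives $\sigma^-=0$. The assertions follow with $\mu_1=\sigma$, $\mu_2=\mu$ and $p=\hat p-T\mu$. $\square$

## REFERENCES

[1] J.-J. ALIBERT AND J.-P. RAYMOND, *Boundary control of semilinear elliptic equations with discontinuous leading coefficients and unbounded controls*, Numer. Funct. Anal. Optim., 18 (1997), pp. 235–250.

[2] N. ARADA AND J.-P. RAYMOND, *Optimal control problems with mixed control-state constraints*, SIAM J. Control Optim., 39 (2000), pp. 1391–1407.

[3] M. BERGOUNIOUX AND F. TRÖLTZSCH, *Optimal control of linear bottleneck problems*, ESAIM Control Optim. Calc. Var., 3 (1998), pp. 235–250.

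[4] M. BERGOUNIOUX AND F. TRÖLTZSCH, *Optimal control of semilinear parabolic equations with state-constraints of bottleneck type*, ESAIM Control Optim. Calc. Var., 4 (1999), pp. 595–608.

[5] E. CASAS, *Boundary control of semilinear elliptic equations with pointwise state constraints*, SIAM J. Control Optim., 31 (1993), pp. 993–1006.

[6] E. CASAS AND F. TRÖLTZSCH, *Sparse optimal control for a semilinear heat equation with mixed control-state constraints – regularity of Lagrange multipliers*, ESAIM Control Optim. Calc. Var., 27 (2021), article 2.

[7] M. V. DOLGOPOLIK, *Exact penalty functions for optimal control problems II: Exact penalisation of terminal and pointwise state constraints*, arXiv:1909.09886, 2019.

[8] I. EKELAND AND R. TEMAM, *Convex Analysis and Variational Problems*, North-Holland, Amsterdam, 1976.

[9] H. KHANH, *Regularity of Lagrange multipliers and second-order optimality conditions for infinite-horizon parabolic optimal control problems with mixed pointwise constraints*, arXiv:2612.34185, 2026.

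[10] C. MEYER, A. RÖSCH, AND F. TRÖLTZSCH, *Optimal control of PDEs with regularized pointwise state constraints*, Comput. Optim. Appl., 33 (2006), pp. 209–228.

[11] V. H. NHU, N. Q. TUAN, N. B. GIANG, AND N. T. T. HUONG, *Lipschitz continuity of solutions and corresponding multipliers to distributed and boundary semilinear elliptic optimal control problems with mixed pointwise control-state constraints*, arXiv:2105.09857, 2021.

[12] A. RÖSCH AND F. TRÖLTZSCH, *Existence of regular Lagrange multipliers for a nonlinear elliptic optimal control problem with pointwise control-state constraints*, SIAM J. Control Optim., 45 (2006), pp. 548–564.

[13] A. RÖSCH AND F. TRÖLTZSCH, *On regularity of solutions and Lagrange multipliers of optimal control problems for semilinear equations with mixed pointwise control-state constraints*, SIAM J. Control Optim., 46 (2007), pp. 1098–1115.

[14] M. SLATER, *Lagrange multipliers revisited*, Cowles Commission Discussion Paper, Mathematics 403, 1950.

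[15] F. TRÖLTZSCH, *Regular Lagrange multipliers for control problems with mixed pointwise control-state constraints*, SIAM J. Optim., 15 (2005), pp. 616–634.

[16] F. TRÖLTZSCH, *Optimal Control of Partial Differential Equations: Theory, Methods and Applications*, Grad. Stud. Math. 112, American Mathematical Society, Providence, RI, 2010.

[17] W. I. ZANGWILL, *Non-linear programming via penalty functions*, Management Sci., 13 (1967), pp. 344–358.

[18] J. ZOWE AND S. KURCYUSZ, *Regularity and stability for the mathematical programming problem in Banach spaces*, Appl. Math. Optim., 5 (1979), pp. 49–62.
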